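# On the Linear Convergence of Real-Coded Genetic Algorithms with Expanding Crossover, Adequate Selection, and Large Finite Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beyer and Deb postulated that the variation operator of a self-adaptive evolutionary algorithm should spread out the population in flat fitness landscapes and be paired with adequate selection pressure. We turn this design rule into theorems for the generational real-coded genetic algorithm (GA) with tournament selection, distinct parents, symmetric coordinate-wise crossover, and no mutation. The population size is fixed, finite, and above a threshold that we do not estimate. The initial population has no repeated coordinate values. The crossover must satisfy a one-sided form of the postulate, which holds for simulated binary crossover (SBX), fuzzy recombination, and blend crossover with $\alpha\ge0.385$.

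First, the population spread grows exponentially in every coordinate in which the fitness is monotone, with constants independent of the dimension and the fitness function. Hence, almost surely, the population does not converge to a nonstationary point of a continuously differentiable function. Second, under a moment condition and an explicit inequality linking tournament size, crossover, dimension, and condition number, the GA converges linearly on smooth strongly convex functions. This covers binary tournaments on the $N$-dimensional sphere for SBX with $\eta\ge4\sqrt N$. Third, some such restriction is necessary: with crossover and tournament size fixed, the population diverges on every fitness function of sufficiently high dimension.

**Keywords**

Self-adaptation, Genetic algorithms, Linear convergence, Premature convergence, Simulated binary crossover, Blend crossover, Fuzzy recombination

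## I. Introduction

A real-coded GA without mutation has no step size. Operators such as blend crossover (BLX) [1], simulated binary crossover (SBX) [2], and fuzzy recombination (FR) [3] scale their steps by the difference of the parents. Experiments show that this can be enough to imitate a self-adaptive evolution strategy (ES): the population widens on slopes and shrinks geometrically around an optimum [4], [5].

Beyer and Deb [6] proposed an explanation. They postulated that variation should preserve the population mean, and that the population variance should grow exponentially in flat and in linear landscapes, separately in each coordinate. They recommended combining a variance-increasing operator with adequate selection, and they required linear convergence on the sphere. For GAs they calculated the flat case. The complete cycle of selection and crossover was studied by simulation, and its analysis was left as a difficult problem.

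The corresponding theory for ESs has since been developed. It covers the self-adaptive $(1,\lambda)$-ES on the sphere [7], the $(1+1)$-ES on smooth strongly convex functions [8], and convergence to local minima [9]. Touré, Auger, and Hansen [10] derive linear behavior of ESs with recombination from step-size growth on linear functions, leaving the sign of the rate to simulation. All these algorithms have an explicit step size. For real-coded GAs there are infinite population models [11], finite-horizon approximation theorems in the presence of Gaussian mutation [12], and convergence results conditional on a drift inequality [13]. For particle swarms, Schmitt and Wanka [14] exclude premature convergence in one dimension, and modify the algorithm in higher dimensions to deal with imbalance between coordinates. We know of no published proof of linear convergence for a finite population driven only by tournaments and coordinate-wise SBX, BLX, or FR.

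In this paper we give such a proof. The main obstacle is hitchhiking. Selection on some coordinates can remove diversity in another, and no mutation restores it. We show that this cannot stop the growth of a coordinate in which the fitness is monotone. The proof takes a lineage that survived selection and redraws its crossover weights in that coordinate alone, so that it runs ahead of its mates. The new lineage is at least as fit. If the spread did not grow, there would be more such lineages than a pedigree can contain.

Several tools are borrowed. Ancestral trees and their use in mean-field limits come from kinetic theory [15], [16]. Our expansion condition is the positive-speed criterion for a branching random walk [17]. We select record times as in Pliss's lemma [18], and we combine fitness and search scale in one potential, as in [8].

Section II states the results. Sections III and IV treat monotone landscapes, Section V strongly convex landscapes, and Section VI high dimensions. Section VII evaluates the conditions for the three operators.

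## II. Three Theorems on the Behavior of Real-Coded GAs

### A. The algorithm

A Borel function $f:\mathbb R^N\to\mathbb R$ is to be minimized. A population is a tuple $P=(\mathbf x_1,\dots,\mathbf x_\mu)$ with $\mu$ even. A *tournament* of size $s\ge2$ draws $s$ indices uniformly with replacement and returns the one with the smallest $f$ value. Ties go to the earliest draw.

A *mating* runs two independent tournaments and repeats both until the winning indices differ. The winners $\mathbf x,\mathbf x'$ have the children

$$\mathbf y=\boldsymbol\xi\circ\mathbf x+(1-\boldsymbol\xi)\circ\mathbf x',\qquad \mathbf y'=(1-\boldsymbol\xi)\circ\mathbf x+\boldsymbol\xi\circ\mathbf x'. \tag{1}$$

Here $\circ$ is the coordinate-wise product, and the components of $\boldsymbol\xi$ are independent copies of $\xi=(1+\beta)/2$. The law of $\beta$ defines the operator. The population $P_{g+1}$ consists of the children of $\mu/2$ independent matings in $P_g$.

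This is the family of operators in [6], with two conventions. First, the parents are distinct. Otherwise the population would almost surely collapse to a point in finite time. Second, $\beta$ has a random sign. For BLX this is automatic. For SBX and FR it means that the two values produced in a coordinate are assigned to the two children at random.

### B. Definition of the spread measure

A large variance may be due to a single individual. We therefore use a measure that is sensitive to close pairs:

$$H_j(P)=\frac1{\mu(\mu-1)}\sum_{k\ne l}|x_{k,j}-x_{l,j}|^{-1/3},\qquad \sigma_j(P)=H_j(P)^{-3}. \tag{2}$$

By the power mean inequality, the *spread* $\sigma_j$ is at most twice the population standard deviation in coordinate $j$. Growth of $\sigma_j$ thus implies growth of the variance. We call $P$ *nondegenerate* if $\sigma(P):=\min_j\sigma_j(P)>0$.

### C. Conditions on crossover and selection

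**(C1)** $\beta$ is symmetric about zero, has a bounded density, and satisfies $\mathrm E|\beta|^p<\infty$ for some $p>0$.

**(C2)** (Expansion.) $\displaystyle\inf_{p\ge0}2\,\mathrm E[\xi^p;\ \xi>0]>1$.

**(C3)** (Adequate selection for condition number $\kappa$.) $\mathrm E|\beta|^p<\infty$ for some $p>2$, and $\kappa\gamma<1$, where

$$\gamma=\mathrm E\Big[\min_{1\le k\le s}\frac1N\sum_{j=1}^N\beta_{k,j}^2\Big] \tag{3}$$

and the $\beta_{k,j}$ are independent copies of $\beta$.

Taking $p=2$ in (C2) gives $(1+\mathrm E\beta^2)/2>1$. This is the flat landscape criterion of [6] for large $\mu$, so (C2) is a one-sided strengthening of that criterion.

### D. Results

**Theorem 1.** *Assume (C1) and (C2). There are $\mu_0,C,c>0$, depending only on $s$ and the law of $\beta$, with the following property. Let $N$ be arbitrary, let $\mathbf e$ be $\mathbf e_j$ or $-\mathbf e_j$, and suppose that $f(\mathbf x+u\mathbf e)\le f(\mathbf x)$ for all $\mathbf x$ and all $u\ge0$. Then, for $\mu\ge\mu_0$ and nondegenerate $P_0$,*

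$$\mathrm E\,H_j(P_g)\le Ce^{-cg}H_j(P_0)\qquad(g\ge0). \tag{4}$$

*In particular, $\sigma_j(P_g)$ grows exponentially almost surely.*

This includes flat landscapes, all linear landscapes, and the axis direction of axis-parallel ridges. The dependence on the other coordinates is arbitrary.

**Corollary 1.** *Assume (C1) and (C2), let $\mu\ge\mu_0$ as in Theorem 1, and let $P_0$ be nondegenerate. If $f$ is continuously differentiable, the probability that all individuals converge to a common point with nonzero gradient is zero.*

**Theorem 2.** *Assume (C1)–(C3). There are $\mu_1,C,c,c'>0$, depending only on $N,\kappa,s$, and the law of $\beta$, with the following property. Let $f$ be a strictly increasing transformation of an $m$-strongly convex function with $\kappa m$-Lipschitz gradient and minimizer $\mathbf x^*$. Put $R(P)^2=\mu^{-1}\sum_k\|\mathbf x_k-\mathbf x^*\|^2$. Then, for $\mu\ge\mu_1$ and nondegenerate $P_0$,*

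$$\mathrm E\,R(P_g)\le Ce^{-cg}\,\frac{R(P_0)^2}{\sigma(P_0)}\qquad(g\ge0), \tag{5}$$

*and almost surely*

$$-c'\le\liminf_{g\to\infty}\frac{\ln R(P_g)}g\le\limsup_{g\to\infty}\frac{\ln R(P_g)}g\le-c. \tag{6}$$

The initial population need not bracket the optimum. By (5), a poor initialization costs a number of generations logarithmic in $R(P_0)/\sigma(P_0)$. The GA commutes with rescaling of the coordinates, so $\kappa$, $R$, and $\sigma$ may be measured after any such rescaling. In particular, axis-parallel ellipsoids have $\kappa=1$.

**Theorem 3.** *Assume (C1) and (C2). There are $N_0$ and $\mu_2$, depending only on $s$ and the law of $\beta$, with the following property. For $N\ge N_0$, $\mu\ge\mu_2$, every $f$, and nondegenerate $P_0$, the geometric mean of $\sigma_1(P_g),\dots,\sigma_N(P_g)$ grows exponentially almost surely.*

## III. Analysis of the Infinite Population Model in Monotone Fitness Landscapes

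Conditions (C1) and (C2) are assumed in Sections III–VI. Except in Section V, constants depend only on $s$, the law of $\beta$, and the parameters indicated. They do not depend on $N$ or $f$.

### A. The model

Let $\nu_0$ be a probability measure on $\mathbb R^N$. Given $\nu_g$, let $\hat\nu_g$ be the law of the winner among $s$ independent samples from $\nu_g$. Let $\nu_{g+1}$ be the law of a child of two independent samples from $\hat\nu_g$. Then $\hat\nu_g=w_g\nu_g$, where

$$w_g(\mathbf x)=\sum_{k=1}^s\nu_g\big(f>f(\mathbf x)\big)^{k-1}\,\nu_g\big(f\ge f(\mathbf x)\big)^{s-k}.$$

This formula and the inequality $\hat\nu_g(A)\ge\nu_g(A)^s$ give

$$0\le w_g\le s,\qquad \nu_g(w_g\le\delta)\le\delta^{1/(s-1)}, \tag{7}$$

$$0\le w_g(\mathbf x)-w_g(\mathbf y)\le s^2\,\nu_g\big(f(\mathbf x)\le f\le f(\mathbf y)\big)\quad\text{if } f(\mathbf x)\le f(\mathbf y). \tag{8}$$

Put $H_j(\nu)=\iint|x_j-x'_j|^{-1/3}\,d\nu\,d\nu$. Fix $j$, write $h_g=H_j(\nu_g)$, and assume $h_0<\infty$. Let $q_g(r)$ be the probability that two independent samples from $\hat\nu_g$ differ by at most $r$ in coordinate $j$.

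Let $b$ bound the density of $\xi$. If two parents differ by $D>0$ in coordinate $j$, their child's coordinate $y_j$ has density at most $b/D$. Hence, for every real $u$,

$$\Pr(|y_j-u|\le r)\le 2br/D,\qquad \mathrm E|y_j-u|^{-p}\le CD^{-p}\quad(p=\tfrac13,\tfrac23). \tag{9}$$

**Lemma 1.** *There is $C_0\ge1$ with $h_{g+1}\le C_0h_g$. Moreover, for each $\lambda>0$ there are $\varepsilon,K>0$ with the following property. For every $T_0$ there is $T_1>T_0$ such that, if $h_0\le1$ and $q_g(K)\le\varepsilon$ for $T_0\le g<T_1$, then $h_{T_1}\le\lambda$.*

*Proof.* Let $D,D'$ be the parental distances of two independent children. By (9), $h_{g+1}\le C\,\mathrm E\max(D,D')^{-1/3}$. By (7), $\mathrm ED^{-1/3}\le s^2h_g$. This proves the first claim. Splitting according to whether $D'\le K$ also gives

$$h_{g+1}\le C_0\big(K^{-1/3}+q_g(K)h_g\big).$$

With $\varepsilon=1/(2C_0)$ and $K=(4C_0/\lambda)^3$, we obtain $h_{T_1}\le\lambda/2+2^{-(T_1-T_0)}C_0^{T_0}$. ∎

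### B. Lineages

Under a reference measure $Q$, let $\mathbf X_0\sim\hat\nu_0$, the mates $\mathbf X'_g\sim\hat\nu_g$ $(g\ge0)$, and the crossover vectors $\boldsymbol\xi_g$ $(g\ge1)$ be independent. Define

$$\mathbf X_{g+1}=\boldsymbol\xi_{g+1}\circ\mathbf X_g+(1-\boldsymbol\xi_{g+1})\circ\mathbf X'_g,\qquad dQ_T=\prod_{g=1}^Tw_g(\mathbf X_g)\,dQ. \tag{10}$$

By induction, $Q_T$ is a probability measure under which $\mathbf X_T\sim\hat\nu_T$ and $\mathbf X_{T+1}\sim\nu_{T+1}$. We write $\mathrm E_T$ for its expectation, and $x_g,x'_g,\xi_g$ for the $j$-th components of the three vectors. Let $\mathcal F_g$ be generated by $\mathbf X_0$, by $\mathbf X'_0,\dots,\mathbf X'_{g-1}$, and by $\boldsymbol\xi_1,\dots,\boldsymbol\xi_g$.

The first part of the next lemma says that later selection, however long it lasts, cannot make a rare event common among the ancestors.

**Lemma 2.** *Put $a=1/\log_2(2s)$ and $C_1=4+2\ln s$. For $0\le t\le T$, $k\ge0$, and $A\in\mathcal F_{t+k}$,*

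$$Q_T(A)\le C_1\big(s^kQ_t(A)\big)^a. \tag{11}$$

*Furthermore,*

$$Q_T(x_g>x'_g\text{ for all }t\le g<T)\le2^{-(T-t)}. \tag{12}$$

*Proof.* Define laws $\Pi_g$ of complete binary pedigrees, starting with $\Pi_0=\hat\nu_0$. To obtain $\Pi_{g+1}$, take two independent pedigrees of law $\Pi_g$, cross their roots with a fresh $\boldsymbol\xi$, and weight the result by the value of $w_{g+1}$ at the new root. Under $\Pi_T$, the line of first parents, with its mates and crossover vectors, has the law of $Q_T$ on $\mathcal F_T$.

Exchanging the two parental pedigrees at a node and replacing its $\boldsymbol\xi$ by $1-\boldsymbol\xi$ preserves $\Pi_T$. Thus all $2^{T-t}$ lines from the root back to generation $t$ have the same law. At most one of them always follows the strictly larger parent. This proves (12).

For (11), first let $k=0$ and $p=Q_t(A)>0$, the case $p=0$ being trivial. Under $\Pi_{t+n}$, let $S_n$ count the generation-$t$ ancestors whose own first-parent lineage lies in $A$. Put $\lambda_n=2^{-n}\ln\mathrm Ee^{S_n}$. Then $\lambda_0\le2p$, and Jensen's inequality gives $Q_T(A)\le\lambda_{T-t}$.

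The weight at a new root has mean one and is at most $s$. With $u=(\mathrm Ee^{S_n})^2\ge1$, it follows that

$$\mathrm Ee^{S_{n+1}}\le1+s(u-1)\le\min(u^s,su).$$

Hence $\lambda_{n+1}\le\min(s\lambda_n,\ \lambda_n+2^{-n-1}\ln s)$. Using the first bound for $m$ steps and the second thereafter, we get $\lambda_n\le2s^mp+2^{-m}\ln s$ for all $n,m$. The choice $m=\lfloor\log_{2s}(1/p)\rfloor$ gives $\lambda_n\le C_1p^a$.

For general $k$ with $t+k\le T$, apply this result at time $t+k$ and use $Q_{t+k}\le s^kQ_t$. If $t+k>T$, use $Q_T(A)\le\min(1,s^kQ_t(A))$. ∎

### C. Outliers

**Lemma 3.** *Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. There are an integer $\ell$ and constants $\tau>0$, $B>1$, $\theta>1$ such that*

$$\Pr\big(\xi_1,\dots,\xi_\ell\in[1/B,B],\ \ \xi_1\cdots\xi_\ell\ge e^{3\tau\ell}\big)\ge(\theta/2)^\ell. \tag{13}$$

*Consequently $p_1:=\Pr(e^{3\tau}\le\xi\le B)>0$, and there is $c_0\in(0,1]$ such that, for all $n$,*

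$$\Pr\big(0<\xi_i\le B\text{ and }\xi_1\cdots\xi_i\ge c_0e^{3\tau i}\text{ for all }i\le n\big)\ge c_0(\theta/2)^n. \tag{14}$$

*Proof.* The Cramér–Chernoff theorem [19] states that, for independent copies $Y_i$ of an integrable variable $Y$,

$$\Pr(Y_1+\dots+Y_\ell\ge0)^{1/\ell}\to\inf_{p\ge0}\mathrm Ee^{pY}.$$

Apply it to $\ln\xi$ conditioned on $\xi>0$, which is integrable by (C1). By (C2), for some $\ell$ the probability that all factors are positive and their product is at least one exceeds $2^{-\ell}$. The product has no atom at one, so (13) holds for large $B$ and small $\tau$ and $\theta-1$. Concatenating $\lceil n/\ell\rceil$ such blocks gives (14) with $c_0=\min\{(\theta/2)^\ell,(Be^{3\tau})^{-\ell}\}$. ∎

### D. Growth of the spread

Section V will need an approximate form of monotonicity. Fix $\mathbf e\in\{\mathbf e_j,-\mathbf e_j\}$. Call generation $g$ *$(L,\delta)$-monotone* if there is a Borel function $\chi_g\ge0$ with $\int\chi_g\,d\nu_g\le\delta$ and

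$$w_g(\mathbf x-u\mathbf e)-\chi_g(\mathbf x)\le w_g(\mathbf x)\le w_g(\mathbf x+u\mathbf e)+\chi_g(\mathbf x)\qquad(\mathbf x\in\mathbb R^N,\ 0\le u\le L). \tag{15}$$

Under the hypothesis of Theorem 1, this holds for every $L$ with $\chi_g=0$.

**Lemma 4.** *For all $\varepsilon,K>0$ there is $T_0$ such that for each $T\ge T_0$ there are $L,\delta>0$ with the following property. If $h_0\le1$ and generations $1,\dots,T$ are $(L,\delta)$-monotone, then $q_T(K)\le\varepsilon$.*

*Proof.* By reflection, take $\mathbf e=\mathbf e_j$. Put $D_g=|x_g-x'_g|$, which is almost surely positive. Suppose that $q_T(K)=Q_T(D_T\le K)>\varepsilon$. We derive a contradiction for large $T$. Of the constants chosen below, only $L_0$, $L$, $\delta$, and $\delta'$ depend on $T$.

*Step 1: a record time.* Let $\Delta_g=\max\{0,\ln(D_g/D_{g+1})\}$ for $0\le g<T$. It is $\mathcal F_{g+2}$-measurable, and $Q_g(\Delta_g>u)\le2be^{-u}$ by (9). Hence (11) gives a constant $C_2$ with

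$$\mathrm E_T(\Delta_g+\tau)^2\le C_2^2. \tag{16}$$

Likewise $Q_0(D_0\le u)\le s^2u^{1/3}$, so there is $u_0>0$ with

$$Q_T(D_0\le u_0)\le\varepsilon/4. \tag{17}$$

Call $t\in\{0,\dots,T-1\}$ a *record* if $D_{t+i}\le e^{\tau i}D_t$ for $0\le i\le T-t$. The quantity $\max_{t\le g\le T}(\ln D_g-\tau g)$ decreases from $t$ to $t+1$ only if $t$ is a record, and then by at most $\Delta_t+\tau$. On $\{D_0>u_0,\ D_T\le K\}$, and for large $T$, we therefore have

$$\sum_{t\text{ record}}(\Delta_t+\tau)\ge\tau T-\ln(K/u_0)\ge\tau T/2.$$

Let $A_t$ be the event that $t$ is a record and $D_T\le K$. Taking expectations and using the Cauchy–Schwarz inequality with (16), we get

$$\sum_{t=0}^{T-1}Q_T(A_t)^{1/2}\ge2\rho T,\qquad\rho:=\frac{\varepsilon\tau}{8C_2}.$$

Fewer than $\rho T$ of these indices have $T-t<\rho T$. We can thus fix a deterministic $t$ with

$$n:=T-t\ge\rho T,\qquad Q_T(A_t)\ge\rho^2.$$

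*Step 2: an envelope.* On $A_t$ we have $D_t\le K\exp(\sum_g\Delta_g)$. By (16) and Markov's inequality, this is at most $L_0:=K\exp(4C_2T/\rho^2)$ outside a set of $Q_T$-probability $\rho^2/4$. By (11) and the moment assumption in (C1), there is $K_1$ with

$$\sum_{i=0}^{n-1}Q_T\big(|1-\xi_{t+i+1}|>K_1e^{\tau i}\big)\le C_1\sum_{i\ge0}\big(s\Pr(|\xi|>K_1e^{\tau i})\big)^a\le\rho^2/4.$$

Put $K_2=1+K_1/(e^{2\tau}-1)$ and $U_i=K_2e^{2\tau i}D_t$. Define

$$G=\{D_t\le L_0,\ |x'_{t+i}-x_t|\le U_i\text{ for }0\le i<n\},\qquad I=\{|x_{t+i}-x_t|\le U_i\text{ for }0\le i\le n\}.$$

Since $|x_{g+1}-x_g|=|1-\xi_{g+1}|D_g$, both events hold on $A_t$ outside the two exceptional sets. Thus

$$Q_T(G\cap I)\ge\rho^2/2. \tag{18}$$

Let $\mathcal G$ be generated by $\mathbf X_0$, all mates, and all crossover components except $\xi_{t+1},\xi_{t+2},\dots$ in coordinate $j$. Under $Q_t$, these omitted components are independent copies of $\xi$, independent of $\mathcal G$. The event $G$, the numbers $U_i$, and all coordinates of $\mathbf X_{t+i}$ other than the $j$-th are $\mathcal G$-measurable.

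*Step 3: leaving the envelope.* Put $K_3=c_0^{-1}\big(2+B\sum_{l\ge1}e^{-\tau l}\big)$ and

$$O=\{|\xi_{t+i}|\le B\text{ for }1\le i\le k,\ \ x_{t+k}-x_t\ge K_3U_k\}.$$

We claim that, for a sufficiently large constant $k\ge2$,

$$Q_t(O\mid\mathcal G)\ge p_2:=p_1^k/2\quad\text{on }G. \tag{19}$$

We take $T$ so large that $n>k$.

Require $\xi_{t+2},\dots,\xi_{t+k-1}\in[e^{3\tau},B]$. Then $x_{t+k-1}$ is an affine function of $\xi_{t+1}$ whose slope has modulus at least $e^{3\tau(k-2)}D_t$. With conditional probability at least $p_1/2$, we therefore have both $\xi_{t+1}\in[e^{3\tau},B]$ and

$$D_{t+k-1}\ge\frac{p_1}{4b}e^{3\tau(k-2)}D_t.$$

Finally require $\xi_{t+k}\in[e^{3\tau},B]$ if $x_{t+k-1}>x'_{t+k-1}$, and $\xi_{t+k}\in[1-B,1-e^{3\tau}]$ otherwise. By symmetry, either requirement has probability $p_1$. On $G$ we then have

$$x_{t+k}-x_t\ge(e^{3\tau}-1)\frac{p_1}{4b}e^{3\tau(k-2)}D_t-U_{k-1}.$$

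This exceeds $K_3U_k$ for large $k$, which proves (19).

Let $V$ be the event in (14) for the $n-k$ weights $\xi_{t+k+1},\dots,\xi_T$, and let $\pi_i$ be their partial products. Write $z_i=x_{t+i}-x_t$. On $G\cap O\cap V$ we have $z_{i+1}\ge\xi_{t+i+1}z_i-BU_i$ for $k\le i<n$. Consequently,

$$z_{k+i}\ge\pi_i\Big(z_k-B\sum_{l=1}^i\frac{U_{k+l-1}}{\pi_l}\Big)\ge\frac{2\pi_iU_k}{c_0}>U_{k+i}\qquad(0\le i\le n-k).$$

From generation $t+k$ on, the lineage lies above the envelope and hence above its mates. By (12),

$$Q_T(G\cap O\cap V)\le2^{-(n-k)}. \tag{20}$$

*Step 4: selection in the first $k$ steps.* Put $\omega=\prod_{i=1}^kw_{t+i}(\mathbf X_{t+i})$. Given thresholds $\epsilon_1,\dots,\epsilon_k>0$, consider the event that the $i$-th factor is the first one not exceeding its threshold. By (7) and (10), its $Q_t$-probability is at most

$$\epsilon_i^{1/(s-1)}/(\epsilon_1\cdots\epsilon_{i-1}).$$

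Choosing the thresholds successively shows that $Q_t(\omega\le\delta_0)\to0$ as $\delta_0\to0$, at a rate depending only on $k$ and $s$.

Let $J=\{Q_t(\omega\le\delta_0\mid\mathcal G)\le p_2/2\}$. The conditional probability is obtained by integrating out $\xi_{t+1},\dots,\xi_{t+k}$, so $J\in\mathcal G\cap\mathcal F_{t+k}$. By Markov's inequality and (11), we can fix $\delta_0>0$ with $Q_T(J^c)\le\rho^2/4$. Together with (18) and (19), this gives

$$Q_T(G\cap I\cap J)\ge\rho^2/4,\qquad \mathrm E_t[\omega1_O\mid\mathcal G]\ge\delta_0p_2/2\quad\text{on }G\cap J. \tag{21}$$

*Step 5: comparison.* Let $\bar{\mathbf X}_i$ be $\mathbf X_{t+i}$ with its $j$-th coordinate replaced by $x_t+U_i$. Put

$$W=\prod_{i=k+1}^nw_{t+i}(\mathbf X_{t+i}),\qquad\bar W=\prod_{i=k+1}^nw_{t+i}(\bar{\mathbf X}_i).$$

Then $dQ_T=\omega W\,dQ_t$, and $\bar W$ is $\mathcal G$-measurable.

For $k<i\le n$, the point $\mathbf X_{t+i}$ lies below $\bar{\mathbf X}_i$ on $G\cap I$, and above it on $G\cap O\cap V$. In both cases their distance is at most $L:=(3B)^TK_2e^{2\tau T}L_0$. Telescoping the products and using (15), we get $W\le\bar W+Z$ on the first event and $W\ge\bar W-Z$ on the second, where

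$$Z=s^T\sum_{i=k+1}^n\chi_{t+i}(\mathbf X_{t+i})\prod_{l=k+1}^{i-1}w_{t+l}(\mathbf X_{t+l}).$$

By (10), $\mathrm E_t[\omega Z]\le Ts^T\delta=:\delta'$. Choose $\delta$ so that $\delta'\le\min(\rho^2/8,2^{-T})$.

Put $\Lambda=\mathrm E_t[\bar W1_{G\cap J}]$. The first part of (21) gives

$$\rho^2/4\le s^k\Lambda+\delta'.$$

Under $Q_t$, the event $V$ is independent of $\mathcal G$ and $\xi_{t+1},\dots,\xi_{t+k}$ jointly. Hence (20), (14), and the second part of (21) give

$$2^{-(n-k)}\ge\tfrac12\delta_0p_2c_0(\theta/2)^{n-k}\Lambda-\delta'.$$

Combining the two inequalities yields

$$\theta^{\,n-k}\le\frac{32s^k}{\delta_0p_2c_0\rho^2}.$$

The right side does not depend on $T$, whereas $\theta>1$ and $n\ge\rho T$. This is a contradiction for large $T$. ∎

**Lemma 5.** *There are $T_1,L_1,\delta_1>0$ such that, for every $r>0$, if $h_0\le r^{-1/3}$ and generations $1,\dots,T_1$ are $(L_1r,\delta_1)$-monotone, then $h_{T_1}\le(8r)^{-1/3}$.*

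*Proof.* Rescale coordinate $j$ so that $r=1$. Take $\varepsilon,K$ from Lemma 1 with $\lambda=1/2$, then $T_0$ from Lemma 4, and then $T_1$ from Lemma 1. Let $L_1$ be the largest $L$, and $\delta_1$ the smallest $\delta$, that Lemma 4 provides for $T_0\le T<T_1$. ∎

## IV. Analysis of Finite Populations

### A. Comparison with the model

We use the model only for a fixed number of generations and then restart it from the actual population. The error must therefore be small relative to the current state, however unevenly that state is distributed.

Let $\mu\ge2s$ and let $P_0$ be nondegenerate. Let $\nu_1$ be the exact law of one child of $P_0$, and let $\nu_2,\nu_3,\dots$ be its iterates in the model.

**Lemma 6.** *The law of $m$ members of $P_T$, chosen uniformly without replacement, is within total variation distance $C_{T,m}/\mu$ of $\nu_T^{\otimes m}$. Moreover,*

$$H_j(\nu_1)\le CH_j(P_0),\qquad\mathrm E[H_j(P_{g+1})^2\mid P_g]\le CH_j(P_g)^2, \tag{22}$$

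$$\mathrm EH_j(P_T)\le H_j(\nu_T)+C_T\mu^{-1/2}H_j(P_0). \tag{23}$$

*Proof.* Except with probability at most $m^2/\mu$, the chosen members come from different matings. This proves the first claim for $T=1$. For $T>1$, the first attempts of these matings use $2sm$ independent uniform indices. Except with probability at most $(2sm)^2/\mu$ the indices are distinct, and then no attempt is repeated. The children are then obtained from $2sm$ distinct random members of $P_{T-1}$ by the kernel that maps $\nu_{T-1}^{\otimes2sm}$ to $\nu_T^{\otimes m}$. Induction on $T$ proves the claim.

Write $H=H_j(P_g)$. Any index wins a tournament with probability at most $s/\mu\le1/2$. An attempt therefore succeeds with probability at least $1/2$, and any ordered pair is mated with probability at most $2s^2/\mu^2$. The parental distance $D$ thus satisfies

$$\mathrm ED^{-1/3}\le2s^2H,\qquad\mathrm ED^{-2/3}\le2s^2\mu^2H^2.$$

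The first bound and (9) give the first part of (22).

For two children, put $\psi=|y_j-y'_j|^{-1/3}$. If they come from different matings, then

$$\mathrm E\psi^2\le C\,\mathrm E\max(D,D')^{-2/3}\le C(\mathrm ED^{-1/3})^2\le C'H^2.$$

Siblings contribute to $H_j(P_{g+1})$ the average of $(|\beta|D)^{-1/3}$ over the matings, divided by $\mu-1$. This contribution has mean at most $CH/\mu$ and second moment at most $CH^2$. Jensen's inequality now gives the second part of (22). In particular, nondegeneracy is preserved almost surely.

For a random pair in $P_T$, we conclude that $\mathrm E[\psi^2;\text{not siblings}]\le C_TH_j(P_0)^2$. Use $\psi\le\min(\psi,u)+\psi^2/u$ with $u=\sqrt\mu\,H_j(P_0)$, and apply the total variation bound to $\min(\psi,u)$. Adding the sibling contribution gives (23). ∎

### B. Proofs of Theorem 1 and Corollary 1

Under the hypothesis of Theorem 1, Lemma 5 and (22) give $H_j(\nu_{1+mT_1})\le C2^{-m}H_j(P_0)$. Choose $m$ with $C2^{-m}\le1/4$ and put $T=1+mT_1$. For all sufficiently large $\mu$, (23) yields

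$$\mathrm EH_j(P_T)\le\tfrac12H_j(P_0)$$

for every nondegenerate $P_0$. The Markov property gives (4), with (22) covering the intermediate generations. Markov's inequality and the Borel–Cantelli lemma give the almost sure statement. ∎

For the corollary, suppose the population converges to a point with nonzero gradient. From some generation on, it then stays in a closed box with rational corners on which some partial derivative has constant sign. Fix the box and the generation. Composing $f$ with the coordinate-wise projection onto the box gives a function to which Theorem 1 applies. The runs on the two functions can be coupled to agree while the population stays in the box. Hence it stays there forever with probability zero. There are only countably many choices of box and generation. ∎

## V. Analysis in Strongly Convex Fitness Landscapes

Assume (C3) as well. Constants may now depend on $N$ and $\kappa$. The GA uses only comparisons and commutes with translations. We may therefore assume that $f$ is $1$-strongly convex with $\kappa$-Lipschitz gradient and has its minimum $0$ at the origin. Then

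$$\tfrac12\|\mathbf x\|^2\le f(\mathbf x)\le\tfrac\kappa2\|\mathbf x\|^2,\qquad2f\le\|\nabla f\|^2\le2\kappa f. \tag{24}$$

In the infinite population model, put

$$F_g=\int f\,d\hat\nu_g,\qquad v_g=\iint\|\mathbf x-\mathbf x'\|^2\,d\hat\nu_g\,d\hat\nu_g,\qquad h^*_g=\max_jH_j(\nu_g).$$

Assume that $F_0$ and $h_0^*$ are finite.

### A. Decrease of the mean fitness

**Lemma 7.** $F_{g+1}\le F_g-(1-\kappa\gamma)v_g/8$.

*Proof.* A child is $\mathbf y=\mathbf z+\boldsymbol\beta\circ(\mathbf x-\mathbf x')/2$, where $\mathbf z$ is the midpoint of its parents. Strong convexity and smoothness give

$$f(\mathbf y)\le\frac{f(\mathbf x)+f(\mathbf x')}2-\frac{\|\mathbf x-\mathbf x'\|^2}8+\nabla f(\mathbf z)\cdot(\mathbf y-\mathbf z)+\frac\kappa8\|\boldsymbol\beta\circ(\mathbf x-\mathbf x')\|^2.$$

Put $u_j=\mathrm E(x_j-x'_j)^2$, so that $\sum_ju_j=v_g$. Among $s$ independent children, choose the first that minimizes $\sum_ju_j\beta_{k,j}^2$. This choice is independent of the parents and of the signs of the $\beta_{k,j}$. The gradient term of the chosen child therefore has mean zero. The tournament winner is at least as good, so

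$$F_{g+1}\le F_g-\frac{v_g}8+\frac\kappa8\,\mathrm E\min_k\sum_ju_j\beta_{k,j}^2.$$

The last expectation is a concave, permutation-invariant function of $(u_1,\dots,u_N)$. It is at most its value at $u_1=\dots=u_N=v_g/N$, which is $\gamma v_g$. ∎

### B. Progress or expansion

**Lemma 8.** *There are $T_2$ and $\varepsilon\in(0,1)$ such that $F_{T_2}\le(1-\varepsilon)F_0$ or $h^*_{T_2}\le h^*_0/2$.*

*Proof.* Rescale space and $f$ so that $F_0=1$, keeping the convexity and smoothness constants. Put $\sigma=(h_0^*)^{-3}$, $r_0=1/(4\kappa\sqrt N)$, and $\Gamma=\sqrt{2\kappa}+1$. With the constants of Lemma 5, choose $\lambda\in(0,1]$ such that

$$s^4C_0^{T_1}\big(2\sqrt N\,b\,\Gamma L_1\lambda\big)^{1/3}\le\delta_1/2. \tag{25}$$

Choose an integer $M$ with $\lambda8^M\ge8$, and put $T_2=MT_1$. Suppose that $F_{T_2}>1-\varepsilon$, where $\varepsilon$ is chosen last.

*Localization.* By Lemma 7, $v_g=O(\varepsilon)$ for $g<T_2$. Let $\mathbf z_g$ be the mean of $\hat\nu_g$. The measure $\nu_{g+1}$ has mean $\mathbf z_g$ and total variance $(1+\mathrm E\beta^2)v_g/4$. Since $w_{g+1}\le s$, it follows that $\|\mathbf z_{g+1}-\mathbf z_g\|^2=O(\varepsilon)$.

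Let $\mathcal B$ be the ball of radius $r_0$ about $\mathbf z_0$. Chebyshev's inequality gives $\nu_g(\mathcal B^c)=O(\varepsilon)$ for $1\le g\le T_2$. Jensen's inequality gives $s^2h_0^*\ge v_0^{-1/6}$, that is, $\sigma\le s^6\sqrt{v_0}$. Also $1-\kappa v_0/4\le f(\mathbf z_0)\le1$. For small $\varepsilon$ we therefore have

$$2s^2\nu_g(\mathcal B^c)\le\delta_1/2\quad(1\le g\le T_2),\qquad L_18^M\sigma\le r_0,\qquad\tfrac12\le f(\mathbf z_0)\le1. \tag{26}$$

By (24), some coordinate $j$ has $|\partial_jf(\mathbf z_0)|\ge1/\sqrt N$. On the ball of radius $2r_0$ about $\mathbf z_0$, this derivative has constant sign and modulus at least $1/(2\sqrt N)$, and $\|\nabla f\|\le\Gamma$.

*Coordinate $j$ expands.* With $\chi_g=s1_{\mathcal B^c}$, generations $1,\dots,T_2$ are $(r_0,\delta_1)$-monotone in the descending direction of coordinate $j$. Lemmas 5 and 1 give

$$H_j(\nu_g)\le C_0^{T_1}(8^m\sigma)^{-1/3}\qquad(mT_1\le g<(m+1)T_1,\ \ 0\le m<M). \tag{27}$$

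*All coordinates expand.* Fix the parents of a child and all its crossover weights except the $j$-th. The child then ranges over a line. The part of this line inside $\mathcal B$ on which $f$ lies in a given interval of length $u$ has length at most $2\sqrt Nu$. If $D$ is the parental distance in coordinate $j$, then for every real $y$,

$$\nu_g\big(\mathcal B\cap\{y\le f\le y+u\}\big)\le\mathrm E\min\Big(1,\frac{2\sqrt Nbu}D\Big)\le s^2(2\sqrt Nbu)^{1/3}H_j(\nu_{g-1}). \tag{28}$$

Let $mT_1<g\le(m+1)T_1$ with $m<M$, and put $L=L_1\lambda8^m\sigma\le r_0$. Moving a point of $\mathcal B$ by at most $L$ changes $f$ by at most $\Gamma L$. By (8), (28), (27), and (25), it changes $w_g$ by at most $s^2\nu_g(\mathcal B^c)+\delta_1/2$. Take

$$\chi_g=s1_{\mathcal B^c}+s^2\nu_g(\mathcal B^c)+\delta_1/2.$$

By (26), generation $g$ is then $(L,\delta_1)$-monotone in every coordinate direction.

For each coordinate $i$, apply Lemma 5 successively with $r=\lambda8^m\sigma$ for $m=0,\dots,M-1$. This gives $H_i(\nu_{T_2})\le(\lambda8^M\sigma)^{-1/3}\le h_0^*/2$. ∎

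### C. Proof of Theorem 2

Choose $A\ge2$ with $(1-\varepsilon)^AC_0^{T_2}\le1/2$. By Lemmas 1 and 7, either alternative of Lemma 8 gives

$$F_{T_2}^A\,h^*_{T_2}\le\tfrac12F_0^A\,h_0^*. \tag{29}$$

For a finite population, let $F(P)$ be the mean of $f$ and let $H(P)=\sum_jH_j(P)$. By (24), a child satisfies

$$f(\mathbf y)\le C(1+\|\boldsymbol\beta\|^2)\big(f(\mathbf x)+f(\mathbf x')\big). \tag{30}$$

The squared fitness of a tournament winner is at most the product of the fitness values of its first two contestants. An attempt to mate succeeds with probability at least $1/2$, so a parent drawn from $P_g$ satisfies $\mathrm Ef(\mathbf x)^2\le2F(P_g)^2$.

Choose $r\in(1,2]$ with $\mathrm E|\beta|^{2r}<\infty$. By (30), $\mathrm E[f(\mathbf y)^r\mid P_g]\le CF(P_g)^r$. Jensen's inequality and iteration show that a random member of $P_T$ has $\mathrm Ef^r\le C_TF(P_0)^r$. Now use $f\le\min(f,u)+f^r/u^{r-1}$ with $u=\sqrt\mu\,F(P_0)$. For the model started as in Section IV, Lemma 6 gives

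$$\mathrm EF(P_T)\le\int f\,d\nu_T+o(1)F(P_0). \tag{31}$$

Here and below, $o(1)\to0$ as $\mu\to\infty$ with $T$ fixed, uniformly in $P_0$ and $f$.

Take $T=2+mT_2$. At the start, (30) and (22) give $F_1\le CF(P_0)$ and $h_1^*\le CH(P_0)$. At the end, (30) and Lemma 1 give $\int f\,d\nu_T\le CF_{T-1}$ and $\sum_jH_j(\nu_T)\le Ch^*_{T-1}$. The ratios $F_{T-1}/F(P_0)$ and $h^*_{T-1}/H(P_0)$ are bounded by a constant $C_T$. Combining (23), (31), and $m$ applications of (29), we obtain

$$\big(\mathrm EF(P_T)\big)^A\,\mathrm EH(P_T)\le\big(C2^{-m}+o(1)\big)F(P_0)^AH(P_0),$$

with $C$ independent of $m$. Choose $m$, and then $\mu_1$, so that the factor in parentheses is at most $1/2$.

Put $\Psi=(F^AH)^{1/(A+1)}$. Hölder's inequality gives $\mathrm E\Psi(P_T)\le2^{-1/(A+1)}\Psi(P_0)$, and also $\mathrm E\Psi(P_1)\le C\Psi(P_0)$. By the Markov property,

$$\mathrm E\Psi(P_g)\le Ce^{-cg}\Psi(P_0).$$

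We have $R^2/2\le F\le\kappa R^2/2$ and $(2R)^{-1/3}\le H\le N\sigma^{-1/3}$. Thus $\Psi$ is at least a constant times $R^{p}$, where $p=(2A-\frac13)/(A+1)>1$. By Jensen's inequality, with new constants,

$$\mathrm ER(P_g)\le Ce^{-cg}R(P_0)\Big(\frac{R(P_0)}{\sigma(P_0)}\Big)^{1/(6A-1)}.$$

Since $R/\sigma\ge1/2$, this proves (5). The upper bound in (6) follows from the Borel–Cantelli lemma. The lower bound follows in the same way from $\mathrm EH(P_g)\le C^gH(P_0)$ and $H\ge(2R)^{-1/3}$. ∎

## VI. Analysis in High-Dimensional Fitness Landscapes

The proof of Theorem 3 rests on the fact that a bounded number of tournaments can influence only a bounded number of coordinates appreciably.

**Lemma 9.** *For all $\varepsilon,K>0$ there is $T_0$ with the following property. Let $f$ be arbitrary, let $T\ge T_0$, and suppose $H_j(\nu_0)\le1$ for all $j$. Then $q_T(K)\le\varepsilon$ in all but at most $2^{T+1}\varepsilon^{-2}\ln s$ coordinates.*

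*Proof.* Consider the pedigree law $\Pi_T$ from Lemma 2. Let $\mathcal L$ be the array of generation-$0$ ancestors, and let $\Xi_j$ be the array of all crossover weights in coordinate $j$. Without the selection weights, $\mathcal L,\Xi_1,\dots,\Xi_N$ are independent, and each $\Xi_j$ has the same product law $\pi$. The density of $\Pi_T$ with respect to this unweighted law is at most $s^{2^T}$.

The chain rule for relative entropy, and its superadditivity with respect to a product measure, give

$$\sum_j\mathrm{KL}\big(\mathrm{law}(\mathcal L,\Xi_j)\,\big\|\,\mathrm{law}(\mathcal L)\otimes\pi\big)\le2^T\ln s,$$

where the laws are taken under $\Pi_T$. Pinsker's inequality states that $\mathrm{TV}^2\le\mathrm{KL}/2$. Apart from the stated number of exceptions, the two laws in the $j$-th term are therefore within total variation distance $\varepsilon/2$.

The $j$-th coordinate $x$ of the root is a function of $(\mathcal L,\Xi_j)$. It suffices to show that, under $\mathrm{law}(\mathcal L)\otimes\pi$, we have $\Pr(|x-y|\le K)\le\varepsilon/2$ for every real $y$.

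Write $x$ as a linear combination of its generation-$1$ ancestors. Each coefficient is a product of $T-1$ factors $\xi$ or $1-\xi$. Let $M_T$ be the largest modulus of a coefficient. We claim that $M_T\to\infty$ in probability.

To see this, extend the independent weights to an infinite binary tree, read backwards from the root. Starting at any node, the lines made of consecutive blocks that satisfy the event in (13) form a Galton–Watson process with mean at least $\theta^\ell>1$. It survives with positive probability. The $2^m$ processes started at depth $m$ are independent, so almost surely some node starts a surviving process. Along a surviving line the products tend to infinity, and the finitely many earlier factors are almost surely nonzero. This proves the claim.

Choose the first ancestor attaining $M_T$. This choice depends only on the weights of generations $2,\dots,T$. It is independent of $\mathcal L$ and of the generation-$1$ weights. By (17), which does not use monotonicity, and by the symmetry of the pedigree, the parents of this ancestor differ by more than $u_0$ with probability at least $1-\varepsilon/4$. Conditioning on everything except its own crossover weight gives

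$$\Pr(|x-y|\le K)\le\frac\varepsilon4+\mathrm E\min\Big(1,\frac{2bK}{u_0M_T}\Big)\le\frac\varepsilon2$$

for large $T$. ∎

*Proof of Theorem 3.* Start the model from $P_0$ as in Section IV, and rescale each coordinate so that $H_j(\nu_1)=1$. Lemmas 9 and 1, with $\lambda$ small, and (22) give constants $T,n_0$ such that $H_j(\nu_T)\le H_j(P_0)/4$ for all but $n_0$ coordinates.

For large $\mu$, (23) gives $\mathrm EH_j(P_T)\le H_j(P_0)/2$ in these coordinates. In the others, (22) gives $\mathrm EH_j(P_T)\le C^TH_j(P_0)$. Put $\bar H=\prod_jH_j^{1/N}$. By Hölder's inequality,

$$\mathrm E\bar H(P_T)\le\tfrac12(2C^T)^{n_0/N}\bar H(P_0)\le\tfrac34\bar H(P_0)$$

for large $N$. Iteration and the Borel–Cantelli lemma finish the proof as in Section IV-B. ∎

## VII. Typical Crossover Operators

### A. Two criteria

Under (C1), condition (C2) holds whenever $\mathrm E|\beta|\ge1$ and $\Pr(|\beta|<1)>0$. Indeed, put $\tilde\xi=(1+|\beta|)/2$. Then

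$$2\,\mathrm E[\xi^p;\xi>0]=\mathrm E\big[\tilde\xi^p+(1-\tilde\xi)^p1_{\{\tilde\xi<1\}}\big].$$

Both $\tilde\xi<1$ and $\tilde\xi>1$ have positive probability. For $0\le p\le1$, the integrand is at least one, and it is larger with positive probability. For $p\ge1$, the first term has mean at least one by Jensen's inequality, and the second has positive mean. The expression is lower semicontinuous in $p$ and tends to infinity, so its infimum exceeds one.

For (C3), note that $\gamma\to\operatorname{ess\,inf}\beta^2$ as $s\to\infty$ if $\mathrm E\beta^2<\infty$. If zero lies in the support of $\beta$, then $\kappa\gamma<1$ holds for every $N$ and $\kappa$ once $s$ is large enough. For binary tournaments, with $\beta'$ an independent copy of $\beta$,

$$\gamma\le\mathrm E\beta^2-\frac{\mathrm E|\beta^2-\beta'^2|}{\sqrt{8N}}. \tag{32}$$

To prove this, use $\min(u,v)=(u+v-|u-v|)/2$ and condition on the moduli of the symmetric variables $\beta_{1,j}^2-\beta_{2,j}^2$. For independent random signs $\epsilon_j$, Szarek's inequality [20] gives $\mathrm E|\sum_j\epsilon_ju_j|\ge\|\mathbf u\|_2/\sqrt2\ge\|\mathbf u\|_1/\sqrt{2N}$, and (32) follows.

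### B. SBX-$\eta$

Here $|\beta|=e^{Y/n}$, where $n=\eta+1$ and $Y$ has density $e^{-|y|}/2$. Thus (C1) holds for $\eta\ge0$, and $\mathrm E|\beta|\ge1$ gives (C2). The moment condition in (C3) holds for $\eta>1$. In that case

$$\mathrm E\beta^2=1+\frac4{n^2-4},\qquad \mathrm E|\beta^2-\beta'^2|=2\,\mathrm E\Big[\cosh\frac{Y+Y'}n\,\sinh\frac{|Y-Y'|}n\Big]\ge\frac2n\mathrm E|Y-Y'|=\frac3n.$$

By (32), binary tournaments have $\gamma<1$ if $n-4/n>\frac43\sqrt{8N}$. This holds for $\eta\ge4\sqrt N$. It also holds for $\eta=20$ and $N\le30$.

### C. BLX-$\alpha$

Here $\xi$ is uniform on $[-\alpha,1+\alpha]$. For $\alpha\ge1/2$ the first criterion applies. For smaller $\alpha$,

$$2\,\mathrm E[\xi^p;\xi>0]=\frac{2(1+\alpha)^{p+1}}{(p+1)(1+2\alpha)}\ge\frac{2e\ln(1+\alpha)}{1+2\alpha},$$

which exceeds one on $[0.385,0.5]$.

This range is close to the best possible for Theorem 1. For constant $f$, the mean square deviation of a child from the mean of the current population is $(\mu-2+\mu\mathrm E\beta^2)/(2\mu-2)$ times the population variance. The expected variance therefore contracts when $\mathrm E\beta^2<1$, that is, when $\alpha<(\sqrt3-1)/2\approx0.366$. This is the large-population threshold of [6].

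Since $\mathrm E\beta^2=\mathrm E|\beta^2-\beta'^2|=(1+2\alpha)^2/3$, binary tournaments have $\gamma<1$ if $(1+2\alpha)^2(1-1/\sqrt{8N})<3$.

### D. FR-$d$

Here $|\beta|=|1+2d\zeta|$, where $\zeta$ has the triangular density on $[-1,1]$. The first criterion gives (C2) for all $d>0$. We have $\mathrm E\beta^2=1+2d^2/3$. By the symmetry of $(\zeta,\zeta')$ under a joint change of sign,

$$\mathrm E|\beta^2-\beta'^2|=4d\,\mathrm E\big[|\zeta-\zeta'|\,|1+d(\zeta+\zeta')|\big]\ge4d\,\mathrm E|\zeta-\zeta'|=\frac{28d}{15}.$$

By (32), binary tournaments have $\gamma<1$ for $d\le0.9/\sqrt N$. Table I collects these results.

**TABLE I.** Sufficient parameter values. In every case the population must be sufficiently large.

| | Theorems 1 and 3 | Theorem 2, any $N$ and $\kappa$, $s$ large enough | Theorem 2, $\kappa=1$, $s=2$ |
|---|---|---|---|
| SBX | $\eta\ge0$ | $\eta>1$ | $\eta\ge4\sqrt N$ |
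| BLX | $\alpha\ge0.385$ | $\alpha\ge0.385$ | $0.385\le\alpha\le0.4$ and $N\le20$ |
| FR | $d>0$ | $d\ge1/2$ | $0<d\le0.9/\sqrt N$ |

## VIII. Conclusions

For sufficiently large finite populations, a one-sided form of the flat landscape postulate forces expansion in every monotone coordinate and excludes convergence to nonstationary points. With the selection condition (C3), it gives linear convergence on smooth strongly convex functions without mutation, elitism, or a step-size rule. The postulate also has a cost: a fixed expanding operator overwhelms a fixed tournament size in high dimension. Crossover or selection must therefore be adjusted to the dimension.

Our proofs do not give population thresholds or rates of practical size. Condition (C3) is only shown to be sufficient, and it does not cover the particular settings simulated in [6], such as $\eta=2$ with binary tournaments in dimension 20. Elitist replacement, crossover without the random sign, and implementations that leave some coordinates uncrossed are also not covered. The exact boundary between Theorems 2 and 3, and the smallest population for which they hold, remain open.
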